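# Intransitive predictions in preference learning with Skew Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian process preference learning, the exact posterior of the utility is a Skew Gaussian Process (SkewGP). Every Gaussian approximation of this posterior predicts transitive preferences. We ask whether the exact posterior does, and show that three observed comparisons are necessary and sufficient for it to predict a cycle. We prove that (i) after $m$ comparisons, the supremum of the probability with which every edge of a $k$-cycle can be predicted is $1-(1-1/r)^{r-1}$, where $r=\min(k,m)$; (ii) for the RBF kernel in dimension at least two and almost every dataset of three or more comparisons, every open set of inputs contains a cycle; (iii) a single posterior based on $2N$ comparisons realises every tournament on $N$ items with margin of order $N^{-1/2}$. No random utility model achieves a better order. The bound in (i) rests on a sharp Grünbaum inequality for Unified Skew-Normal variables whose constant depends only on the latent dimension.

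## 1 Introduction

Preference learning explains pairwise comparisons through a latent utility $f$. With a Gaussian Process (GP) prior and a probit likelihood, the posterior of $f$ is a Skew Gaussian Process (SkewGP). Benavoli et al. (2020c) derived this posterior in a framework that also covers regression, classification and mixed data. Their examples show that the utility differences $f(x)-f(x')$ can be strongly skewed, a feature missed by the Laplace (LP) and Expectation Propagation (EP) approximations.

This skewness raises a question about the predictions. The more probable winner between $x$ and $x'$ is determined by the *median* of their noisy utility difference. For a Gaussian posterior the median is the mean, so the predicted winners always form a ranking. Medians of skewed variables are not additive. Can the exact posterior predict that $A$ beats $B$, $B$ beats $C$ and $C$ beats $A$, although every one of its sample paths is a utility function? If so, how confidently, and how often?

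We show that it can, even when the data contain no contradiction. Table 1 gives the exact limits. We also show that cycles are generic, and that every pattern of pairwise winners occurs.

| $\min(k,m)$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| Exact posterior (SkewGP) | $1/2$ | $5/9$ | $37/64$ | $369/625$ | $1-1/e$ |
| Upper bound for any GP (LP, EP) | $1/2$ | $1/2$ | $1/2$ | $1/2$ | $1/2$ |

*Table 1: Supremum of the probability with which all the edges of a $k$-cycle can be predicted after $m$ comparisons.*

### 1.1 Different types of intransitivity

**Predictions:** Let $\sigma_v>0$ be the noise level and $\tau=\sqrt2\sigma_v$. The observation $x\succ x'$ has likelihood $\Phi((f(x)-f(x'))/\tau)$. Its predictive probability is the posterior expectation
$$
P(x,x')=E\left[\Phi\left(\frac{f(x)-f(x')}{\tau}\right)\right].
$$
For distinct inputs $x_i$, let $U_i=f(x_i)+\sigma_vG_i$, with independent standard normal $G_i$. Then $P(x_i,x_j)=\Pr(U_i>U_j)$.

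**Cycles:** The *strength* of a sequence of $k\ge3$ distinct inputs is $\min_iP(x_i,x_{i+1})$, where $x_{k+1}=x_1$. The sequence is a *cycle* if its strength exceeds $1/2$. For a GP with mean $\mu$, we have $P(x,x')>1/2$ exactly when $\mu(x)>\mu(x')$, so there are no cycles.

**Tournaments:** A tournament on $\{1,\dots,N\}$ selects a winner in each pair. Inputs $x_1,\dots,x_N$ *realise* it with margin $\epsilon>0$ if $P(x_i,x_j)\ge1/2+\epsilon$ whenever $i$ beats $j$.

**State-of-the-art:** GP preference learning is due to Chu and Ghahramani (2005). Building on Durante (2019), Benavoli et al. (2020a,b,c) identified the exact posterior in this and related models. In this literature, intransitive preferences are modelled by replacing the utility with an antisymmetric function of two inputs (Chau et al., 2020; Benavoli and Azzimonti, 2024). We know of no study of the transitivity of the standard model's exact predictions.

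That an average of rankings can be cyclic is Condorcet's paradox. For unrestricted random utilities, a $k$-cycle can have strength $1-1/k$ (Usiskin, 1964), every tournament occurs (McGarvey, 1953), and the optimal margin has order $N^{-1/2}$ (Alon, 2002). These results allow arbitrary distributions over rankings, whereas a SkewGP is log-concave.

Caplin and Nalebuff (1988, 1991) brought the inequality of Grünbaum (1960), with its extremal simplex, into voting theory. For log-concave distributions their argument bounds the strength by $1-1/e$. Gilad-Bachrach et al. (2004) used the same idea to compare the posterior mean of a linear classifier with the Bayes rule, obtaining a factor $e-1$. We find the exact constants for every $k$ and $m$.

The closest geometric result is the sharp spherical Grünbaum inequality of Myroshnychenko et al. (2026), whose constant depends on the ambient dimension. We need a constant that depends on the number of constraints, and prove this stronger form in Lemma 1.

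Section 2 collects the background. Section 3 states the main results, and Section 4 applies them to Gaussian approximations and preferential optimisation. Section 5 concludes.

## 2 Background on Skew Gaussian Processes and convex geometry

### 2.1 Additive representation

A SkewGP with latent dimension $s$ can be written as
$$
f(x)=\xi(x)+a(x)^\top T+g(x). \tag{1}
$$
Here $T$ is $N_s(0,\Gamma)$ conditioned on $T+\gamma>0$, the matrix $\Gamma$ is positive definite, $\xi$ and $a$ are deterministic, and $g$ is a zero-mean GP independent of $T$ (Benavoli et al., 2020c, Sec. 2). We call the process *centred* if $\xi=0$ and $\gamma=0$. We write $\mu(x)=E[f(x)]$, which is in general nonzero even in the centred case.

### 2.2 The preference posterior

Take a prior $\mathrm{GP}(0,K)$ and observations $v_j\succ u_j$, $j=1,\dots,m$. The posterior is obtained by conditioning on $Y>0$, where $Y_j$ is $f(v_j)-f(u_j)$ plus independent $N(0,\tau^2)$ noise. It is a centred SkewGP with latent dimension $m$ and
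$$
\Gamma=\operatorname{Cov}(Y),\qquad a(x)=\Gamma^{-1}\big[K(x,v_j)-K(x,u_j)\big]_{j=1}^m. \tag{2}
$$
The covariance of $g$ is $K(x,x')-a(x)^\top\Gamma a(x')$. Binary labels, alone or mixed with comparisons, also give a centred posterior.

For the RBF kernel on $\mathbb R^d$, rescaling $x$, $f$ and $\sigma_v$ lets us assume $K(x,x')=e^{-|x-x'|^2/2}$.

### 2.3 Three results from convex geometry

For $n\ge2$, put
$$
c_n=(1-1/n)^{n-1}.
$$
This sequence decreases from $c_2=1/2$ to $1/e$. We use the following published results.

**(G)** A closed half-space containing the centroid of a convex body in $\mathbb R^{n-1}$ contains at least a fraction $c_n$ of its volume (Grünbaum, 1960).

**(FM)** Let $p$ be a positive log-concave density on $\mathbb R^n$. Each set
$$
B_z=\Big\{y:\int_0^\infty p(z+\rho y)\rho^{n-1}d\rho\ge1\Big\}
$$
is a convex body (Ball, 1988). For some $z$, its centroid is the origin (Fradelizi and Meyer, 2007, Lemma 7 of the arXiv version).

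**(LS)** Let $F_1,F_2$ be continuous functions with positive integrals on a convex body $S\subset\mathbb R^n$. There are $p,q\in S$ and an affine $l:[0,1]\to[0,\infty)$ such that
$$
\int_0^1l(t)^{n-1}F_i((1-t)p+tq)\,dt>0,\qquad i=1,2.
$$
This is the localisation lemma of Lovász and Simonovits (1993), stated there for lower semicontinuous integrable functions on $\mathbb R^n$. To obtain this form, replace $F_i$ by $\min(F_i,0)$ on $\partial S$ and by $0$ outside $S$.

## 3 Intransitivity of SkewGP

This section determines how strong cycles can be, how common they are, and which tournaments occur. Proofs are given in Appendix A.

### 3.1 Strength of cycles

We first bound the disagreement between the mean and the sign of a variable of the form (1).

**Lemma 1.** *Let $m\ge2$, and let $T$ be $N_m(0,\Gamma)$ conditioned on $T>0$. Let $G$ be an independent standard normal variable, $a\in\mathbb R^m$ and $\omega>0$. If $a^\top E[T]\ge0$, then*
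$$
\Pr(a^\top T+\omega G>0)\ge c_m.
$$

The variable $G$ accounts for the noise and for the part of a test comparison that is independent of the data. The spherical Grünbaum inequality, applied in the space of $(T,G)$, gives the smaller constant $c_{m+1}$. Lemma 1 shows that this extra direction costs nothing. The improvement is needed both for the threshold of three observations and for the sharp constant below.

**Corollary 1.** *For a centred SkewGP with latent dimension $m\ge2$, the inequality $\mu(x)\ge\mu(x')$ implies $P(x,x')\ge c_m$. If $m\in\{1,2\}$, then $P(x,x')>1/2$ if and only if $\mu(x)>\mu(x')$, so there are no cycles.*

The next bound follows by combining (FM) and (G). It does not require centring, so it also covers numeric and mixed observations.

**Lemma 2.** *For any SkewGP, every sequence of $k\ge3$ distinct inputs has strength at most $1-c_k$.*

The smaller of the two bounds is always sharp.

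**Theorem 1.** *Let $k\ge3$, $m\ge2$ and $r=\min(k,m)$. Over all zero-mean GP priors, noise levels, datasets of $m$ comparisons and distinct inputs $x_1,\dots,x_k$,*
$$
\sup\ \min_iP(x_i,x_{i+1})=1-\Big(1-\frac1r\Big)^{r-1}.
$$
*The supremum is unchanged if the prior is a fixed RBF prior on the real line and the $2m$ compared inputs are required to be distinct.*

When the compared inputs are distinct, the data are consistent with a ranking. The cycle is then produced by the posterior averaging.

**Example: three items and a bonus.** Items $A,B,C$ have utilities $\theta_1,\theta_2,\theta_3$, and a bonus adds $\eta$ to any of them. A priori, these four variables are independent standard normal. We observe, without noise,
$$
B+\text{bonus}\succ A,\qquad C+\text{bonus}\succ B,\qquad A+\text{bonus}\succ C.
$$
With $D_i=\theta_i-\theta_{i+1}$, the data say that $Y_i=\eta-D_i>0$ for each $i$. The $Y_i$ are independent, so the data have probability $1/8$.

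Since $-D_1+Y_2+Y_3=2\eta$, the data together with $D_1<0$ form the event $\{-D_1>0,\,Y_2>0,\,Y_3>0\}$. The trivariate orthant formula gives it probability $\frac18-\frac1{2\pi}\arcsin\frac1{\sqrt6}$. By symmetry,
$$
P(A,B)=P(B,C)=P(C,A)=\frac4\pi\arcsin\frac1{\sqrt6}\approx0.535.
$$
The cycle persists under small noise. The proof of Theorem 1 reproduces this mechanism within the RBF model, with a bonus of vanishing variance.

### 3.2 Generic data

The construction in Theorem 1 uses special inputs and low noise. The existence of cycles requires neither. It suffices that the posterior be skewed along a level set of its mean.

**Lemma 3.** *Consider the RBF posterior on $\mathbb R^d$ after $m$ comparisons. Suppose that $\nabla\mu(x_0)\ne0$, and that the directional derivative $\partial_ef(x_0)$ has nonzero third cumulant for some $e\perp\nabla\mu(x_0)$. Then every neighbourhood of $x_0$ contains a cycle of length three. If $d\ge2m+N$, it also contains a realisation of every tournament on $N$ items.*

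**Theorem 2.** *Fix an RBF kernel on $\mathbb R^d$ with $d\ge2$, any noise level $\sigma_v>0$, and $m\ge3$. For Lebesgue-almost every dataset $(v_j,u_j)_{j\le m}\in\mathbb R^{2md}$, every nonempty open subset of $\mathbb R^d$ contains a cycle of length three, and a realisation of every tournament on at most $d-2m$ items.*

Thus two comparisons always give a ranking, while three generic comparisons in dimension $N+6$ give every tournament on $N$ items.

### 3.3 Margins

The margins in Theorem 2 can be very small. With $2N$ comparisons, we obtain the optimal order.

**Theorem 3.** *For each noise level $\sigma_v>0$ there is $c>0$ such that the following holds for every $N\ge2$. Consider the RBF posterior on $\mathbb R^{2N}$ given the comparisons $e_l\succ-e_l$, where $e_1,\dots,e_{2N}$ is the standard basis. This posterior realises every tournament on $N$ items with margin $c/\sqrt N$.*

*Conversely, for an absolute constant $C$, some tournament on $N$ items cannot be realised with margin greater than $C/\sqrt N$ by any random utilities.*

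The converse is known (Alon, 2002). The first part strengthens Alon's construction: the optimal order is attained by log-concave utilities, and indeed by one posterior that does not depend on the tournament.

## 4 Application to Gaussian approximations and optimisation

In this section the prior is a zero-mean GP and there are $m\ge3$ comparisons.

### 4.1 Gaussian approximations

Predicting that $x$ beats $x'$ has posterior error probability $1-P(x,x')$. The Bayes rule has error $\min\{P(x,x'),P(x',x)\}$.

**Proposition 1.** *(i) Ranking by the exact posterior mean has, on every pair, error at most $1/c_m-1$ times the Bayes error. No method that outputs a ranking has a smaller worst-case factor.*

*(ii) For every $\epsilon>0$ there is a posterior such that every GP approximation of it misses some predictive probability $P(x,x')$ by at least $1/2-c_m-\epsilon$.*

The factor in (i) is $5/4$ for $m=3$ and increases to $e-1$. The error in (ii) increases from $1/18$ to about $0.132$. It applies to every choice of mean and covariance, so no refinement of LP or EP within the Gaussian family can remove it.

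### 4.2 Preferential optimisation

Preferential Bayesian optimisation maintains a reference point, regarded as the best input found so far. By Theorem 1, there may be no candidate that wins against every other with probability at least $1/2$. The exact guarantee is the following.

**Proposition 2.** *Among any $N\ge3$ candidates there is an $x$ with $P(x,x')\ge c_{\min(N,m)}$ for every other candidate $x'$. The constant is optimal. A maximiser of $\mu$ over the whole domain, if one exists, satisfies $P(x,x')\ge c_m$ for every input $x'$.*

## 5 Conclusions

The exact predictions of GP preference learning are transitive after two comparisons and generically intransitive after three. We have determined the supremum of the strength of cycles for every length and sample size, and the optimal order of the margin for arbitrary tournaments. These results also give the exact worst-case cost of summarising the posterior by a ranking.

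Two questions remain open. Theorem 1 approaches its supremum as the noise vanishes, and we do not know the optimal strength at a fixed noise level. For non-centred SkewGPs, Lemma 2 gives the sharp dependence on $k$, but we have not determined the dependence on the latent dimension.

## Appendix A. Proofs

**Proof of Lemma 1.** Replacing $a$ by $a+\epsilon\mathbf 1$ and letting $\epsilon\downarrow0$, we may assume $a^\top E[T]>0$. Suppose that the conclusion fails.

*Reduction to an arc.* Write $T=\Gamma^{1/2}z$ and $b=\Gamma^{1/2}a$. Then $z$ is standard normal conditioned on the cone over the $(m-1)$-dimensional simplex
$$
S=\{y:\Gamma^{1/2}y\ge0,\ \mathbf 1^\top\Gamma^{1/2}y=1\}.
$$
Hence $z=R\hat y$, where $\hat y=y/|y|$, the point $y\in S$ has density proportional to $|y|^{-m}$, and $R\sim\chi_m$ is independent of $y$. Define
$$
\psi(t)=E[2\Phi(Rt/\omega)-1].
$$
This function is odd, increasing, bounded by $1$, and concave on $[0,\infty)$. Our assumptions say that
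$$
F_1(y)=|y|^{-m}\,b^\top\hat y,\qquad F_2(y)=|y|^{-m}\big(2c_m-1-\psi(b^\top\hat y)\big)
$$
both have positive integral on $S$.

By (LS), both integrals remain positive on a segment of $S$ with weight $l^{m-2}$. If $m=2$, take $l=1$. Since $2c_m-1\le0$, the function $b^\top\hat y$ takes both signs on this segment.

In the plane spanned by the segment, choose a polar angle $\theta$ with $b^\top\hat y=B\sin\theta$ and $B>0$. The segment corresponds to an interval $[-\alpha,\beta]$ with $\alpha,\beta>0$ and $\alpha+\beta<\pi$. The function $l$ extends to a linear function on this plane, and it is positive at $\theta=0$. Length along the segment is proportional to $|y|^2d\theta$. The powers of $|y|$ therefore cancel, leaving the weight
$$
w(\theta)=(\cos\theta-\lambda\sin\theta)^{m-2},
$$
where $\lambda\in\mathbb R$ and $\cos\theta-\lambda\sin\theta\ge0$ on the interval.

Decrease $\beta$ until the first integral vanishes. The second can only increase, because its integrand is nonpositive for $\theta>0$. Setting $w=0$ outside the resulting interval $[-\alpha,\beta]$, we obtain
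$$
\int w(\theta)\sin\theta\,d\theta=0,\qquad
\int w(\theta)\psi(B\sin\theta)\,d\theta<(2c_m-1)\int w. \tag{3}
$$
We show that (3) is impossible. For $\theta\in[0,\pi/2]$, put $D(\theta)=w(\theta)-w(-\theta)$.

*Case $\lambda\ge0$.* From $\cos\beta\ge\lambda\sin\beta$ we get $\beta\le\pi/2$. Also $w(-\theta)\ge w(\theta)$ for $0\le\theta\le\min(\alpha,\beta)$, so the equality in (3) forces $\alpha\le\beta$. Thus $D\le0$ on $[0,\alpha]$ and $D\ge0$ on $(\alpha,\pi/2]$. As $\theta/\sin\theta$ is increasing,
$$
\int\theta w(\theta)\,d\theta=\int\theta D(\theta)\,d\theta\ge\frac{\alpha}{\sin\alpha}\int D(\theta)\sin\theta\,d\theta=0.
$$
The function $\cos\theta-\lambda\sin\theta$ is concave where it is nonnegative. Therefore
$$
\{(\theta,y')\in[-\alpha,\beta]\times\mathbb R^{m-2}:|y'|\le\cos\theta-\lambda\sin\theta\}
$$
is a convex body in $\mathbb R^{m-1}$. Its sections have volume proportional to $w$, and its centroid has $\theta\ge0$. By (G), $\int D\ge(2c_m-1)\int w$. The sign pattern of $D$ and the monotonicity of $\psi$ now give
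$$
\int D(\theta)\psi(B\sin\theta)\,d\theta\ge\psi(B\sin\alpha)\int D\ge(2c_m-1)\int w.
$$
The last step uses $0\le\psi(B\sin\alpha)\le1$ and $2c_m-1\le0$. Since $\psi$ is odd, this contradicts (3).

*Case $\lambda<0$.* By reflection, $\beta\le\alpha\le\pi/2$, with $D\ge0$ on $[0,\beta]$ and $D\le0$ afterwards. Concavity makes $\psi(B\sin\theta)/\sin\theta$ nonincreasing on $(0,\pi/2]$. Hence
$$
\int D(\theta)\psi(B\sin\theta)\,d\theta\ge\frac{\psi(B\sin\beta)}{\sin\beta}\int D(\theta)\sin\theta\,d\theta=0,
$$
which again contradicts (3). ∎

**Proof of Corollary 1.** Apply Lemma 1 with $a=a(x)-a(x')$ and $\omega^2=\tau^2+\operatorname{Var}(g(x)-g(x'))$.

The case $m=1$ reduces to $m=2$ by adding an independent latent variable with coefficient zero. Let $m=2$. If $\mu(x)>\mu(x')$, the lemma applies to $a-\epsilon\mathbf 1$ for small $\epsilon>0$, and $T>0$ gives $P(x,x')>1/2$. If $\mu(x)\le\mu(x')$, then $P(x,x')=1-P(x',x)\le1/2$. ∎

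**Proof of Lemma 2.** The vector $D=(U_i-U_{i+1})_{i=1}^k$ lies in the $(k-1)$-dimensional space $V=\{y\in\mathbb R^k:\sum y_i=0\}$. Linear images and independent sums preserve log-concavity (Prékopa, 1973). By (1) and the presence of Gaussian noise, $D$ therefore has a positive log-concave density on $V$.

Choose $z\in V$ as in (FM). For every measurable cone $C\subset V$, polar coordinates give
$$
\Pr(D-z\in C)=\operatorname{vol}(B_z\cap C)/\operatorname{vol}(B_z).
$$
By (G), $\Pr(D_i\le z_i)\ge c_k$ for every $i$. Some coordinate satisfies $z_i\le0$, and for this coordinate $P(x_i,x_{i+1})=\Pr(D_i>0)\le1-c_k$. ∎

**Proof of Theorem 1.** In any cyclic sequence, some $i$ has $\mu(x_i)\le\mu(x_{i+1})$. Corollary 1 bounds the strength by $1-c_m$, and Lemma 2 bounds it by $1-c_k$.

For sharpness it suffices to use $r$ comparisons. The remaining $m-r$ can be placed arbitrarily far away, where their covariances with all the relevant variables, and hence their effect on the predictions, tend to zero.

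*Construction.* For small $\epsilon,\delta>0$, define
$$
z_i=i\epsilon\quad(1\le i\le r),\qquad \Pi(x)=\prod_{i=1}^r(x-z_i),\qquad z_i(t)=z_i+\frac{\delta t}{\Pi'(z_i)}.
$$
Take $\sigma_v=\delta^2$ and the data $z_{i+1}(1)\succ z_i$, with indices modulo $r$. The test sequence is
$$
z_1,\dots,z_r,\ z_1(t_{k-r}),\dots,z_1(t_1),
$$
where $0<t_1<\dots<t_{k-r}=t_*<1$. If $k=r$, there are no extra points and $t_*=0$. We let $\delta\to0$, then $\epsilon\to0$, and finally $t_*\to0$.

*The limit $\delta\to0$.* Under the prior, $D=(f(z_i)-f(z_{i+1}))_i$ has a nondegenerate Gaussian density $p$ on $V=\{y\in\mathbb R^r:\sum y_i=0\}$. Gaussian regression gives
$$
f=f^\circ+\sum_jD_j\varphi_j.
$$
Here the $\varphi_j$ are smooth deterministic functions, and $f^\circ$ is a smooth zero-mean GP, independent of $D$, with $f^\circ(z_1)=\dots=f^\circ(z_r)$.

Put $\eta_i=(f^\circ)'(z_i)/\Pi'(z_i)$ and substitute $D=\delta y$. For fixed $y$ and $f^\circ$,
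$$
\frac{f(z_i(t))-f(z_i)}{\delta}\longrightarrow t\eta_i.
$$
Outside a null set, the indicator of the data thus tends to that of $\{y_i<\eta_{i+1}\text{ for all }i\}$. The events that the test comparisons follow the cycle tend to
$$
\{y_i>0\}\ \ (i<r),\qquad\{y_r>t_*\eta_1\},\qquad\{\eta_1>0\}\ \text{ for the remaining edges}. \tag{4}
$$

To justify passing to the limit, note that the data imply $y_i\le M+C\delta|y|_\infty$ for every $i$. Here $C$ depends only on $\epsilon$ and $r$. The variable $M$ is a constant multiple of the supremum of $|(f^\circ)'|$ on a fixed interval plus the absolute values of the standardised noises, so it has all moments. Since $\sum y_i=0$, the data force $|y|_\infty\le2rM$ for small $\delta$. Also $p(\delta y)\le p(0)$ and $p(\delta y)\to p(0)$.

Dominated convergence now shows that the predictive probabilities tend to the probabilities of (4) under the law proportional to
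$$
\mathbf 1\{y_i<\eta_{i+1}\text{ for all }i\}\;dy\;\Pr(d\eta). \tag{5}
$$
The total mass of (5) is proportional to $E[(\sum_i\eta_i)_+^{r-1}]$. The next step shows that, for small $\epsilon$, this mass is positive and $\eta_1$ is nondegenerate.

*The limit $\epsilon\to0$.* Since $f^\circ$ is constant on the nodes, Newton's interpolation formula identifies $\eta_i$ with the divided difference $f^\circ[z_1,\dots,z_r,z_i]$. Thus $\eta$ has the law of $(f[z_1,\dots,z_r,z_i])_i$ conditioned on
$$
f[z_1,z_2]=\dots=f[z_1,\dots,z_r]=0.
$$
A divided difference of order $j$ converges in $L^2$ to $f^{(j)}(0)/j!$. The derivatives $f'(0),\dots,f^{(r)}(0)$ have nonsingular covariance, because the RBF spectral density is positive. Therefore $\eta$ converges in law, with all moments, to $(\eta_0,\dots,\eta_0)$, where $\eta_0$ is a nondegenerate zero-mean normal variable.

For each event in (4), the $y$-volume in (5) is $O(|\eta|^{r-1})$ and is continuous in $\eta$ away from $\eta_1=0$. We may therefore pass to the limit again. Under the limiting law, $\eta_0>0$ and $y/\eta_0$ is uniform on the simplex $\{y\in V:y_i<1\text{ for all }i\}$. Its barycentric coordinates are $(1-y_i/\eta_0)/r$, so
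$$
\Pr(y_i>t\eta_0)=1-\Big(1-\frac{1-t}{r}\Big)^{r-1},\qquad0\le t<1.
$$
As $t_*\to0$, the strength tends to $1-c_r$. ∎

**Proof of Lemma 3.** Let $\mathcal A$ be the affine span of $x_0$ and the compared inputs, so that $\dim\mathcal A\le2m$. By (2), the gradients of the components of $a$ at $x_0$ are parallel to $\mathcal A$. We may therefore project $e$ onto the directions of $\mathcal A$. We then rescale it so that the third cumulant of $\partial_ea(x_0)^\top T$ equals $6$.

The implicit function theorem gives a smooth map $x(t,h)\in\mathcal A$, defined near $(0,0)$, with
$$
\mu(x(t,h))=\mu(x_0)+h,\qquad x(t,h)=x_0+te+O(t^2+|h|).
$$
Take vectors $y_i$ orthogonal to $\mathcal A$, all of length $\rho\ge0$. For fixed numbers $t_i,h_i$, set
$$
x_i=x(\epsilon t_i,\epsilon^3h_i)+y_i,\qquad\vartheta=e^{-\rho^2/2}.
$$
By (2), adding $y_i$ multiplies $a$ by $\vartheta$. Thus $H=(a(x_i)-a(x_j))^\top T$ satisfies
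$$
E[H]=\vartheta\epsilon^3(h_i-h_j),\qquad E[H^3]=6\vartheta^3\epsilon^3(t_i-t_j)^3+O(\epsilon^4),\qquad E|H|^5=O(\epsilon^5).
$$
Moreover $P(x_i,x_j)=E[\Phi(H/\omega)]$, where
$$
\omega^2=\tau^2+\operatorname{Var}(g(x_i)-g(x_j))\longrightarrow\omega_{ij}^2:=\tau^2+2-2e^{-|y_i-y_j|^2/2}.
$$
The expansion $\Phi(t)=\frac12+(t-t^3/6)/\sqrt{2\pi}+O(|t|^5)$ holds uniformly on $\mathbb R$. It gives
$$
\lim_{\epsilon\downarrow0}\frac{P(x_i,x_j)-1/2}{\epsilon^3}
=\frac{\vartheta}{\sqrt{2\pi}\,\omega_{ij}}\left[h_i-h_j-\frac{\vartheta^2(t_i-t_j)^3}{\omega_{ij}^2}\right]. \tag{6}
$$

*Cycles.* Take $\rho=0$, $(t_1,t_2,t_3)=(1,0,-1)$ and $h_i=3t_i/\tau^2$. The bracket in (6) equals $2/\tau^2$ for each of the pairs $(1,2)$, $(2,3)$ and $(3,1)$.

*Tournaments.* For $i>j$, set $S_{ij}=S_{ji}=1$ if $i$ beats $j$, and $S_{ij}=S_{ji}=-1$ otherwise. Set $S_{ii}=0$. Fix a small $\rho>0$. The matrix $\rho^2(I-S/N)$ is positive definite and $d-\dim\mathcal A\ge N$, so we can take it as the Gram matrix of the $y_i$. With $\omega_0^2=\tau^2+2-2e^{-\rho^2}$, the difference $\omega_{ij}-\omega_0$ then has the sign of $S_{ij}$.

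Take $t_i=L^i$ and $h_i=\vartheta^2t_i^3/\omega_0^2$. For $i>j$, the bracket in (6), divided by $\vartheta^2t_i^3$, is
$$
\frac{1-L^{3(j-i)}}{\omega_0^2}-\frac{(1-L^{j-i})^3}{\omega_{ij}^2}.
$$
As $L\to\infty$ this tends to $\omega_0^{-2}-\omega_{ij}^{-2}$, which has the sign of $S_{ij}$. Choose $L$ large and then $\epsilon$ small. ∎

**Proof of Theorem 2.** Put $e=(\partial_2\mu(x_0),-\partial_1\mu(x_0),0,\dots,0)$, and let $\Psi$ be the third cumulant of $\partial_ea(x_0)^\top T$. If $\Psi\ne0$, Lemma 3 applies at $x_0$.

The function $\Psi$ is jointly real analytic in the dataset and $x_0$. Indeed, $a$ and $\Gamma$ are analytic, $\Gamma\succeq\tau^2I$, and the moments of $T$ are analytic functions of a positive definite $\Gamma$. We show that $\Psi$ is not identically zero.

Since $m\ge3$, there are distinct $\lambda_j\in(-1,1)$ with $\sum\lambda_j=0$ and $\sum\lambda_j^3\ne0$. For example, rescale the numbers $1,\dots,m-1,-m(m-1)/2$. Define
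$$
n_j=\big(\lambda_j,\sqrt{1-\lambda_j^2},0,\dots,0\big),\qquad v_j=Rn_j,\qquad u_j=2Rn_j,\qquad x_0=0.
$$
By (2),
$$
\nabla(a^\top T)(0)=b_R\sum_jn_j(\Gamma^{-1}T)_j,\qquad b_R=Re^{-R^2/2}-2Re^{-2R^2},
$$
and $b_R>0$ for large $R$.

As $R\to\infty$, we have $\Gamma\to(2+\tau^2)I$. The components of $\Gamma^{-1}T$ therefore tend, with all moments, to independent and identically distributed half-normal variables. These have positive mean and positive third cumulant. Consequently $e/b_R$ tends to a positive multiple of the first basis vector, and $\Psi/b_R^6$ tends to a positive multiple of $\sum\lambda_j^3\ne0$.

The zero set of $\Psi$ is thus null. By Fubini's theorem, for almost every dataset, $\Psi\ne0$ at almost every $x_0$. Every nonempty open set contains such a point. ∎

**Proof of Theorem 3.** For these data the $Y_l$ are uncorrelated, with common variance $\nu^2=\tau^2+2-2e^{-2}$. After standardisation, (1) holds with independent standard half-normal variables $T_1,\dots,T_{2N}$ and
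$$
a_l(x)=b\,e^{-|x|^2/2}\sinh(e_l^\top x),\qquad b=2e^{-1/2}/\nu.
$$

Every vector $\alpha$ with $|\alpha|\le b/2$ is a value of $a$. To see this, let $x$ have coordinates $\operatorname{arsinh}(\lambda\alpha_l/b)$. Then $|x|\le\lambda/2$ and $a(x)=\lambda e^{-|x|^2/2}\alpha$. The scalar factor is continuous in $\lambda$, vanishes at $\lambda=0$, and is at least $2e^{-1/2}>1$ at $\lambda=2$.

For $i>j$, let $S_{ij}=1$ if $i$ beats $j$, and $S_{ij}=-1$ otherwise. Write $T_l'=T_{N+l}$ and $\delta=\delta_0/\sqrt N$, where $\delta_0\in(0,1]$ will be fixed below. Choose $x_i$ so that
$$
a(x_i)^\top T=\frac b4\Big(T_i+\delta\sum_{l<i}S_{il}(T_l'-T_l)\Big).
$$
This is possible because the coefficient vector has length at most $\sqrt3\,b/4$.

Fix $i>j$ and put $Q=T_i-T_j$. Then
$$
\frac4b(U_i-U_j)=Q+\delta S_{ij}(T_j'-T_j)+R,
$$
where $R$ is independent of $(T_i,T_j,T_j')$. The variable $R$ is the sum of two independent parts. One is a linear combination of the differences $T_l'-T_l$ with $l\ne i,j$, and has variance at most $8$. The other is a zero-mean normal variable with variance between $16\tau^2/b^2$ and $16(\tau^2+2)/b^2$.

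All constants below depend only on $\tau$. The density $p$ of $R$ is even and log-concave, hence nonincreasing on $[0,\infty)$. The normal part gives a uniform bound on $|p'|$, and Chebyshev's inequality gives a uniform positive lower bound on $p(0)$. Also $p(q)\le1/(2q)$ for $q>0$. There are therefore constants $p_0>0$ and $0<q_1<q_2$ with
$$
p\ge p_0\ \text{ on }[0,q_1],\qquad p\le p_0/2\ \text{ on }[q_2,\infty). \tag{7}
$$

Since $Q$ and $R$ are symmetric, a Taylor expansion of the distribution function of $R$ gives
$$
P(x_i,x_j)=\tfrac12+\delta S_{ij}A+O(\delta^2),\qquad A=E[(T_j'-T_j)p(Q)].
$$
Independence of $T_j'$ and exchangeability of $T_i,T_j$ yield
$$
A=-\operatorname{Cov}(T_j,p(Q))=-\tfrac12\operatorname{Cov}(T_i+T_j,p(Q)).
$$
Given $Q$, the sum $T_i+T_j$ is $N(0,2)$ conditioned to exceed $|Q|$. Its conditional mean $M(|Q|)$ is strictly increasing in $|Q|$. With an independent copy $Q'$ of $Q$,
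$$
A=\tfrac14E\big[(M(|Q|)-M(|Q'|))\,(p(Q')-p(Q))\big].
$$
The integrand is nonnegative. Restricting it to $\{|Q|\ge q_2,\ |Q'|\le q_1\}$ and using (7) gives $A\ge A_0$ for a constant $A_0>0$. For small enough $\delta_0$, every pair therefore satisfies
$$
S_{ij}\big(P(x_i,x_j)-\tfrac12\big)\ge\frac{A_0\delta_0}{2\sqrt N}.
$$

For the converse, there are tournaments in which no ranking agrees with more than $\frac12\binom N2+C_1N^{3/2}$ of the outcomes, with $C_1$ absolute (Fernandez de la Vega, 1983). A realisation with margin $\epsilon$ makes the ranking of the $U_i$ agree with at least $(\frac12+\epsilon)\binom N2$ outcomes in expectation. Hence $\epsilon\le4C_1/\sqrt N$. ∎

**Proof of Proposition 1.** By Corollary 1, the prediction based on $\mu$ is correct with some probability $p\ge c_m$. If $p\ge1/2$, it is a Bayes prediction. Otherwise the ratio of the errors is $(1-p)/p\le1/c_m-1$.

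Theorem 1 with $k=m$ gives a cycle of strength at least $1-c_m-\epsilon$. Every ranking contradicts one of its edges, and letting $\epsilon\downarrow0$ proves optimality. Every GP assigns probability at most $1/2$ to one of its edges, which proves (ii). ∎

**Proof of Proposition 2.** By Theorem 1, the relation $P(x',x)>1-c_{\min(N,m)}$ is acyclic on the candidates. Some $x$ is therefore not beaten in this relation, which is the first claim. Theorem 1 with $k=N$ gives optimality. The last claim follows from Corollary 1. ∎
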